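# Angluin Learning via Logic: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of termination and correctness for the $L^{co}$ algorithm of Barlocco and Kupke, which learns a finite well-pointed coalgebra from logical queries and counterexamples. The proof only counts. There are finitely many conjectures no larger than the target, none is made twice, and an accepted one has no room to differ from the target. The original theorem, stated for every finitary set functor, is false in that generality: we give a run with a wrong output and a run that never ends. Our argument covers every run on which the original claim is true. These include all runs for functors that preserve inverse images and, for any finitary functor, all runs on inputs bisimilar to the target. After a change in the way tables are chosen, the same argument gives learnability for every finitary functor under the original hypotheses.

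**Keywords:** automata learning, coalgebra, modal logic

## 1 Introduction

Angluin's $L^*$ algorithm [1] finds the minimal automaton of a regular language by questioning a teacher. Barlocco and Kupke [2] extended it to coalgebras by using modal formulas as tests. Their main result [2, Theorem 3] concerns a finitary set functor $T$, an expressive logic, and a pointed $T$-coalgebra $(X,\gamma,x)$ that is behaviourally equivalent to a finite well-pointed coalgebra $(Y,\delta,y)$. It asserts that their algorithm $L^{co}$ terminates and returns $(Y,\delta,y)$, up to isomorphism.

Their proof examines the structure of each conjecture and the effect of each counterexample. In this paper we show that it is enough to keep track of the *size* of the conjectures.

### 1.1 What is proved

The statement needs a correction. The proof in [2, Lemmas 1 and 5] relies on quotients of reachable coalgebras being reachable, which can fail if $T$ does not preserve inverse images [3, Example 5.25]. Section 4 shows that both conclusions of the theorem can then fail as well. We therefore prove two things, by a single argument.

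- The unchanged algorithm terminates and is correct whenever every state reachable from $x$ is equivalent to a state of $Y$. This is the property that [2] draws from the faulty step. It is automatic if $T$ preserves inverse images, as all functors in the examples of [2] do. It also holds for every finitary $T$ if $x$ and $y$ are bisimilar.
- A variant that always submits a smallest table terminates and is correct under the hypotheses of [2, Theorem 3], with nothing added.

### 1.2 Means of proof

Two lemmas suffice for the unchanged algorithm. The first says that a conjecture is obtained by rerouting the transitions of $X$, and that this does not change the outcome of any test collected so far. The second says that a coalgebra equivalent to $Y$, and no larger than $Y$, is isomorphic to $Y$.

We never show that a conjecture is reachable or simple, since the accepted one inherits both properties from $Y$. Termination does not require showing that a counterexample destroys closedness. Consequently we need no logical quotients, canonical graphs, naturality properties of the base, or morphisms between filtrations. The proof uses no result of [2].

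### 1.3 Related Work

The algorithm, its tables and its filtrations are from [2]. The closest later proof is by Barlocco, Kupke and Rot [4]. They treat a wider class of logics, given by dual adjunctions, and develop for this purpose a categorical notion of subformula closure and a fixpoint description of reachability. They assume that the functor preserves inverse images [4, Assumption 19]. The categorical algorithms of [5, 6] concern other classes of automata.

Several of our ingredients have a history. Lemma 1(b) is a form of the truth lemma [2, Lemma 3] and rests on the same use of naturality. Conjectures carried by a set of states of $X$ appear in [4]. Rerouting was defined for coalgebras by Schmid, Rot and Silva [7], following Grabmayer and Fokkink [8], as an operation preserving bisimilarity. Identifying an automaton by counting its states is a classical device, used in [1]. Eliminating hypotheses one by one, smallest first, goes back to Gold's identification by enumeration [9]. The functor $R$ of Section 4 and its bad behaviour under quotients are taken from [3]; see also [10]. We are not aware of an earlier counterexample to [2, Theorem 3], or of a repair covering all finitary functors.

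## 2 Preliminaries

We keep the standing assumptions of [2]: the set functor $T$ preserves inclusions and intersections, and it is finitary, so each $t\in TX$ lies in $TA$ for some finite $A\subseteq X$. Preservation of inclusions has a consequence that we use freely. If $f:X\to Z$, $A\subseteq X$ and $t\in TA$, then $Tf(t)$ lies in $T(f[A])$ and depends only on the restriction $f|_A$.

We say that $T$ *preserves inverse images* if $(Tf)^{-1}[TB]=T(f^{-1}[B])$ for all $f:X\to Z$ and $B\subseteq Z$. This is not a standing assumption. We write $\#A$ for the cardinality of $A$.

### 2.1 Coalgebra

A *coalgebra* $(X,\gamma)$ consists of a set of states and a map $\gamma:X\to TX$. A *morphism* $f:(X,\gamma)\to(Z,\zeta)$ is a map satisfying $\zeta\circ f=Tf\circ\gamma$. Bijective morphisms are isomorphisms. A *pointed* coalgebra has a designated state, which morphisms of pointed coalgebras preserve.

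Two states are *behaviourally equivalent* if morphisms into a common coalgebra send them to the same state. They are *bisimilar* if they are the images of a single state under morphisms out of a common coalgebra.

A *subcoalgebra* of $(X,\gamma)$ is a subset $A$ with $\gamma[A]\subseteq TA$. By the standing assumptions, images of morphisms and intersections of subcoalgebras are subcoalgebras.

The same assumptions give each $t\in TX$ a least subset $A$ with $t\in TA$. This set is finite and is written $\mathrm{Base}(t)$. The *successors* of a state $u$ are the elements of $\mathrm{Base}(\gamma(u))$. A subcoalgebra contains the successors of its states, and hence all states *reachable* from them by passing repeatedly to successors.

A pointed coalgebra $(Y,\delta,y)$ is *well-pointed* [11] if it has no proper quotient and no proper subcoalgebra containing $y$. Every morphism out of it is then injective, because its image is a quotient.

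### 2.2 Coalgebraic Modal Logic

Let $\Lambda$ be a set of modal operators of finite arity. A $k$-ary operator $\heartsuit$ is interpreted by a *predicate lifting*. This assigns to subsets $A_1,\dots,A_k$ of any set $Z$ a subset $\heartsuit_Z(A_1,\dots,A_k)$ of $TZ$, in such a way that for every $f:X\to Z$,
$$(Tf)^{-1}[\heartsuit_Z(A_1,\dots,A_k)]=\heartsuit_X(f^{-1}[A_1],\dots,f^{-1}[A_k]).\tag{1}$$
The language $\mathcal F(\Lambda)$ is generated from $\top$ by $\wedge$, $\neg$ and these operators. In a coalgebra $(X,\gamma)$ the Boolean connectives have their usual meaning, and
$$[\![\heartsuit(\psi_1,\dots,\psi_k)]\!]_\gamma=\gamma^{-1}\big[\heartsuit_X([\![\psi_1]\!]_\gamma,\dots,[\![\psi_k]\!]_\gamma)\big].$$
By (1) and induction on formulas, a state and its image under a morphism satisfy the same formulas.

We write $u\equiv_\Sigma v$ if $u$ and $v$ agree on all formulas in $\Sigma$, and $u\equiv v$ if they agree on all formulas. The language is *expressive* if $\equiv$ coincides with behavioural equivalence.

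## 3 The $L^{co}$ algorithm

In this section we fix an expressive language $\mathcal F(\Lambda)$ and the teacher's pointed coalgebra $(X,\gamma,x)$. We assume that the latter is behaviourally equivalent to a well-pointed coalgebra $(Y,\delta,y)$ with a finite number $n$ of states. We describe the tables and the algorithms, prove the theorem, and then supply the lemmas.

### 3.1 Filtrations & Logical Tables

**Definition 1.** A set $S\subseteq X$ is *rooted* if it can be listed as $x=s_1,\dots,s_m$ so that each $s_i$ with $i>1$ is a successor of an earlier entry. A *table* $(S,\Sigma)$ consists of a rooted set $S$ and a finite set $\Sigma$ of formulas closed under subformulas. Let $q:X\to X/{\equiv_\Sigma}$ be the quotient map. The table is

- *sharp* if $q$ is injective on $S$;
- *closed* if $q(u)\in q[S]$ for every successor $u$ of a state in $S$;
- *admissible* if it is sharp and $Tq(\gamma(s))\in T(q[S])$ for all $s\in S$.

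The *conjecture* of an admissible table is the coalgebra with carrier $q[S]$, point $q(x)$ and structure map
$$q(s)\mapsto Tq(\gamma(s))\qquad(s\in S).$$

A closed and sharp table is admissible, since $Tq(\gamma(s))\in T(q[\mathrm{Base}(\gamma(s))])$. Its conjecture is the $(S,\Sigma)$-filtration of [2].

### 3.2 Description of the algorithm

As in [2], the learner can read $\gamma(s)$ at the states it explores, apply $T$ to maps between finite sets, take bases, and ask whether a state satisfies a formula. A *counterexample* to a conjecture is a formula on which its point disagrees with $x$. The teacher returns a counterexample if there is one, and accepts otherwise.

**Algorithm $L^{co}$** [2].

1. Put $S=\{x\}$ and $\Sigma=\{\top\}$.
2. If $(S,\Sigma)$ is closed, go to Step 4.
3. Choose $s\in S$ with a successor whose class is not in $q[S]$. Inspect the successors of $s$ in turn, and add to $S$ each one whose class is still missing. Go to Step 2.
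4. Submit the conjecture of $(S,\Sigma)$, and return it if it is accepted. Otherwise add the counterexample and its subformulas to $\Sigma$ and go to Step 2.

Every step keeps $S$ rooted and the table sharp, so the conjecture in Step 4 is defined.

The variant keeps the counterexamples but chooses $S$ afresh in every round.

**Algorithm $L^{co}_{\min}$.**

1. Put $\Sigma=\{\top\}$.
2. Examine the rooted sets $S$ in order of increasing size until $(S,\Sigma)$ is admissible.
3. Submit the conjecture of $(S,\Sigma)$, and return it if it is accepted. Otherwise add the counterexample and its subformulas to $\Sigma$ and go to Step 2.

There are finitely many rooted sets of each size. To test admissibility, the learner queries the formulas of $\Sigma$ at the states of $S$ and their successors. It then checks sharpness and the inclusions $\mathrm{Base}(Tq(\gamma(s)))\subseteq q[S]$. Neither algorithm is told $n$.

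### 3.3 Termination & correctness

Fix morphisms $f:(X,\gamma)\to(Z,\zeta)$ and $g:(Y,\delta)\to(Z,\zeta)$ with $f(x)=g(y)$, and put
$$G=f^{-1}[g[Y]].$$
Then $x\in G$, and every state of $G$ is equivalent to a state of $Y$. For the unchanged algorithm we use the following condition.

> **(H)** Every state reachable from $x$ is behaviourally equivalent to a state of $Y$.

If $T$ preserves inverse images, then (H) holds. Indeed, for $u\in G$ we have $Tf(\gamma(u))=\zeta(f(u))\in T(g[Y])$, so $\gamma(u)\in TG$. Thus $G$ is a subcoalgebra containing $x$.

For any $T$, (H) also holds if $x$ and $y$ are bisimilar. If morphisms $\pi_1:E\to X$ and $\pi_2:E\to Y$ witness this, then $\pi_1[E]$ is a subcoalgebra containing $x$, and $\pi_1(e)\equiv\pi_2(e)$ for all $e\in E$.

**Theorem 1.** *Let $T$ be a finitary set functor and $\mathcal F(\Lambda)$ an expressive language. Let $(X,\gamma,x)$ be behaviourally equivalent to a finite well-pointed coalgebra $(Y,\delta,y)$.*

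1. *If (H) holds, every run of $L^{co}$ terminates and returns a pointed coalgebra isomorphic to $(Y,\delta,y)$. This applies in particular if $T$ preserves inverse images, or if $x$ and $y$ are bisimilar.*
2. *Without any further assumption, every run of $L^{co}_{\min}$ terminates and returns a pointed coalgebra isomorphic to $(Y,\delta,y)$.*

*Proof.* **Size.** In case 1, the states of $S$ are reachable from $x$ and pairwise inequivalent. By (H) they are equivalent to distinct states of $Y$, so $\#S\le n$ throughout. Step 3 of $L^{co}$ enlarges $S$ and is therefore executed only finitely often. In case 2, each search stops at a set with $\#S\le n$, by Lemma 3. In both cases, then, all conjectures have at most $n$ states, and an infinite run would make infinitely many of them.

**Termination.** No two conjectures of a run are isomorphic. A counterexample to one of them stays in $\Sigma$, so by Lemma 1(b) it is not a counterexample to any later one.

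On the other hand, let $W$ be the finite set of states reachable from $x$ in at most $n$ steps. It contains every submitted $S$ together with its successors. In Lemma 1, choose the representative of a class inside $W$ whenever the class meets $W$. By Lemma 1(a), the conjecture is then determined up to isomorphism by the subset $S\subseteq W$ and the map $r|_W:W\to W$. There are finitely many such pairs, so the run is finite.

**Correctness.** The point of the accepted conjecture satisfies the same formulas as $x$, and hence as $y$. By expressivity it is behaviourally equivalent to $y$. The conjecture has at most $n$ states, so it is isomorphic to $(Y,\delta,y)$ by Lemma 2. ∎

*Remark 1.* Condition (H) served only to give $\#S\le n$. Conversely, $L^{co}$ never removes a state from $S$, so a run that exceeds this bound cannot return a copy of $Y$. Hence, for every finitary $T$, *a run of $L^{co}$ terminates with the correct output if and only if it never stores more than $n$ states.* The proof thus covers every run for which the claim of [2, Theorem 3] is true.

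### 3.4 The Lemmas

We first show that a conjecture passes all tests in its table. To do so we compare two transition structures on the same set $X$.

**Lemma 1.** *Let $(S,\Sigma)$ be admissible. Choose a representative in each $\equiv_\Sigma$-class, so that every element of $S$ is chosen, and let $r:X\to X$ send each state to the representative of its class. Then*

*(a) the conjecture is isomorphic to $(S,\,Tr\circ\gamma|_S,\,x)$;*

*(b) no formula of $\Sigma$ is a counterexample to the conjecture.*

*Proof.* Write $r=\sigma\circ q$, where $\sigma$ picks the representatives, and put $\gamma_r=Tr\circ\gamma$. For $s\in S$ we have
$$\gamma_r(\sigma(q(s)))=\gamma_r(s)=T\sigma(Tq(\gamma(s))).$$
So $\sigma$ restricts to an injective morphism from the conjecture into $(X,\gamma_r,x)$, with image $S$. This proves (a).

For (b) it now suffices to show that $[\![\varphi]\!]_{\gamma_r}=[\![\varphi]\!]_\gamma$ for all $\varphi\in\Sigma$. We use induction on $\varphi$, and the Boolean cases are immediate. Let $\varphi=\heartsuit(\psi_1,\dots,\psi_k)$, and let $A_i$ be the common extension of $\psi_i$ in the two coalgebras. Since $\psi_i\in\Sigma$ and $r(u)\equiv_\Sigma u$ for all $u$, we have $r^{-1}[A_i]=A_i$. By (1),
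$$[\![\varphi]\!]_{\gamma_r}=\gamma^{-1}\big[(Tr)^{-1}[\heartsuit_X(A_1,\dots,A_k)]\big]=\gamma^{-1}[\heartsuit_X(A_1,\dots,A_k)]=[\![\varphi]\!]_\gamma.\qquad∎$$

The next lemma replaces the verification that the output is reachable and simple.

**Lemma 2.** *A pointed coalgebra $(A,\alpha,a)$ that is behaviourally equivalent to $(Y,\delta,y)$ and has at most $n$ states is isomorphic to $(Y,\delta,y)$.*

*Proof.* Take morphisms $h$ from $A$ and $e$ from $Y$ into a common coalgebra, with $h(a)=e(y)$. As $Y$ is well-pointed, $e$ is injective, and we identify $Y$ with its image. The subcoalgebra $h[A]\cap Y$ contains $y$, so it is all of $Y$. Thus $Y\subseteq h[A]$. Since $\#A\le\#Y<\infty$, the morphism $h$ is a bijection from $A$ onto $Y$. ∎

This completes the proof for $L^{co}$. The last lemma is needed only for $L^{co}_{\min}$.

**Lemma 3.** *For every finite set $\Sigma$ of formulas closed under subformulas, there is an admissible table $(S,\Sigma)$ with $\#S\le n$.*

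*Proof.* Consider the sharp tables $(S,\Sigma)$ with $S\subseteq G$, of which $(\{x\},\Sigma)$ is one. Each has $\#S\le n$, because its states are equivalent to distinct states of $Y$. Take one with $\#S$ as large as possible.

Let $s\in S$ and $B=\mathrm{Base}(\gamma(s))$. By maximality, $q[B\cap G]\subseteq q[S]$. Since $f(s)$ lies in the subcoalgebra $g[Y]$ and $T$ preserves intersections,
$$Tf(\gamma(s))=\zeta(f(s))\in T(f[B])\cap T(g[Y])=T(f[B\cap G]).$$
States identified by $f$ satisfy the same formulas, so $q=p\circ f$ for some map $p:Z\to X/{\equiv_\Sigma}$. Applying $Tp$ gives $Tq(\gamma(s))\in T(q[B\cap G])\subseteq T(q[S])$. ∎

The query bounds of [2, Proposition 1] can be recovered as well.

**Proposition 1.** *Under (H), $L^{co}$ makes at most $n$ conjectures. If each state has at most $k\ge1$ successors and each counterexample has at most $m$ subformulas, it needs $\mathcal O(kmn^2)$ logical queries.*

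*Proof.* Suppose two submitted tables $(S,\Sigma)$ and $(S,\Sigma')$, with $\Sigma\subseteq\Sigma'$, have the same set $S$. Let $r$ and $r'$ be maps for them as in Lemma 1. If $u$ is a successor of a state in $S$, then $r(u)$ and $r'(u)$ lie in $S$ by closedness. Both are $\equiv_\Sigma$-equivalent to $u$, so they are equal by sharpness. By Lemma 1(a) the two conjectures are isomorphic, which we have seen to be impossible.

So $S$ grows strictly between conjectures, and there are at most $n$ of them. The logical queries involve at most $(k+1)n$ states and $1+m(n-1)$ formulas. ∎

## 4 Examples

We now show that (H) cannot simply be dropped from Theorem 1(1). One input, with two different teachers, refutes both correctness and termination.

Let $RX=\{(a,b)\in X^2\mid a\ne b\}\cup\{*\}$. For a map $h$, let $Rh$ send $(a,b)$ to $(h(a),h(b))$ if $h(a)\neq h(b)$, and send everything else to $*$. Take the set of colours $K=\mathbb N\cup\{\mathsf A,\mathsf B,\mathsf C\}$ and put
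$$TX=K\times X\times RX.$$
This functor satisfies the standing assumptions. Each state of a $T$-coalgebra has a colour and a next state, and so determines a stream of colours.

Every finitary set functor has a set of predicate liftings of finite arity whose language is expressive [12]. To such a set we add, for each colour $c$, the unary lifting $\langle c\rangle_X(A)=\{c\}\times A\times RX$. The language remains expressive. We identify a word $c_1\cdots c_k$ with the formula $\langle c_1\rangle\cdots\langle c_k\rangle\top$, which says that the stream begins with that word. The subformulas of a word are its suffixes.

The teacher's coalgebra has states $x,u,v,w,b,a_0,a_1,\dots$ and structure
$$\begin{aligned}
\gamma(x)&=(\mathsf A,u,(a_0,b)), &\qquad \gamma(v)&=(0,w,*), &\qquad \gamma(a_i)&=(i,a_{i+1},*),\\
\gamma(u)&=(\mathsf B,v,*), & \gamma(w)&=(\mathsf C,w,*), & \gamma(b)&=(0,a_1,*).
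\end{aligned}$$
The stream of $x$ is $\mathsf{AB}0\mathsf{CC}\cdots$, and that of $a_0$ is $012\cdots$.

Since $\gamma(a_0)=\gamma(b)$, identifying these two states gives a quotient coalgebra. In the quotient the pair $(a_0,b)$ becomes $*$, so $Y=\{x,u,v,w\}$ is a subcoalgebra of it. The four states of $Y$ have distinct colours and are reachable from $x$, so $Y$ is well-pointed. All hypotheses of [2, Theorem 3] therefore hold.

The first conjecture of $L^{co}$ has a single state, with stream $\mathsf{AAA}\cdots$. In both runs below, the next execution of Step 3 adds $u$ and exactly one of $a_0,b$ to $S$. These two states play the same role, so we assume that $a_0$ is added. The learner's other choices are arbitrary.

*Example 1 (A wrong output).* The teacher answers the first conjecture with $\mathsf{AB}0\mathsf C$. Its four nonempty suffixes hold exactly at $x$, $u$, $v$ and $w$, respectively, and all remaining states form a single class. Closing the table gives $S=\{x,u,v,w,a_0\}$.

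The resulting conjecture is a copy of $Y$ together with an unreachable fifth state. It has no counterexample, so $L^{co}$ returns a coalgebra that is not well-pointed.

*Example 2 (An infinite run).* This time the teacher answers with $\mathsf{AB}0$. After the next execution of Step 3 we have
$$\{x,u,a_0\}\subseteq S\subseteq\{x,u,a_0,a_1,a_2,\dots\}\qquad\text{and}\qquad v\equiv_\Sigma a_0.\tag{2}$$
Step 3 preserves (2), because the only successors outside $\{x,u,a_0,a_1,\dots\}$ that it can meet are $v$ and $b$, and both are represented by $a_0$. We show that the teacher can reject every conjecture while also preserving (2).

Given a closed table satisfying (2), let $j\geq 0$ be least with $a_{j+1}\notin S$. Let $c$ be the colour of the state in $S$ that represents $a_{j+1}$. Then $c\ne j+1$ and $c\ne\mathsf C$. The word
$$\mathsf{AB}\,0\,1\cdots j\,c$$
holds at the point of the conjecture. It fails at $x$, because its fourth letter is not $\mathsf C$. So it is a counterexample.

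Both $v$ and $a_0$ have colour $0$, so only a suffix beginning with $0$ could separate them. The suffix $0\,1\cdots j\,c$ fails at both states. If $c=0$ there is also the suffix $0$, which holds at both. Hence (2) is preserved, and the run never ends.

## 5 Conclusions

Termination and correctness of $L^{co}$ both follow from the inequality $\#S\le n$. The examples show how this inequality can fail: the learner stores a state whose behaviour does not occur in the target, and never gives it up. Choosing a smallest admissible table restores the inequality. The claim of [2] that regular coalgebras are learnable for every finitary set functor is therefore true, though for a modified algorithm.

The modification uses exhaustive search, and we have proved no polynomial bound on its queries. We leave open whether bounds like those of Proposition 1 can be achieved without (H).
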